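\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{No Deterministic Tuning Accelerates Prox-NAG-GS:\\
Tight Lower Bounds for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prox-NAG-GS is a semi-implicit proximal method for objectives \(F=f+r\). After \(N\) iterations,
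its known guarantees are of order \(1/N\) in the convex case and \(\exp(-cN/\kappa)\) in the
strongly convex case, where \(\kappa\) is the condition number. They were proved for one
conservative parameter regime, and it was left open whether other parameters give acceleration.
We show that no deterministic tuning improves them beyond absolute constants. The curvature
parameter and the initial damping are arbitrary, each step parameter may depend on all the
function values and gradients seen so far, and the output may be any function of the run.
Restarts and additional oracle calls are excluded. For \(\kappa\) above an absolute constant, we
construct two problems over the nonnegative orthant, in dimension \(O(N)\), that produce the same
run and whose solutions are at relative distance at least \(c\exp(-CN/\kappa)\). An
\(\Omega(1/N)\) bound for the convex case follows. For steps fixed in advance, the constraint can
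be replaced by an \(\ell_1\) penalty. In the worst case, the best deterministic tuning is thus
polynomially slower than the proximal-gradient method with silver stepsizes. The proof uses a
resisting oracle that turns the discretization error of every step into the energy of a
travelling wave.
\end{abstract}

\noindent\textbf{Keywords:} Composite optimization; semi-implicit methods; lower bounds; adaptive
stepsizes; resisting oracle; convex interpolation

\section{Introduction}

Constrained and regularized learning problems are often written as
\begin{equation}
\label{eq:problem}
    \min_{x\in\R^d}F(x):=f(x)+r(x),
\end{equation}
with \(f\) convex and \(L\)-smooth, and \(r\) convex with a simple proximal operator. If the
initial point is within distance \(R\) of a solution, \(N\) proximal-gradient steps of length
\(1/L\) give an objective gap \(O(LR^2/N)\), and FISTA gives \(O(LR^2/N^2)\)~\cite{BT}.

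Wiykiynyuy, Ekuri and Leplat~\cite{WEL} recently proposed Prox-NAG-GS for~\eqref{eq:problem}. It
extends NAG-GS~\cite{LC,NAGGS}, a Gauss-Seidel discretization of an accelerated flow. The method
has a curvature parameter \(\hmu\), an initial damping \(\gamma_0\), and one step parameter per
iteration. For constant steps and \(\gamma_0=\hmu\ge L\), they prove an \(O(1/N)\) rate for the
best and the averaged iterate. When \(f\) is \(\mu\)-strongly convex, they prove a linear rate,
which is \(1-\Theta(1/\kappa)\) with \(\kappa=L/\mu\) for suitable parameters. Their tuned
deterministic experiments need fewer iterations than FISTA. They conclude by asking whether a
sharper analysis could cover larger effective stepsizes and lead to accelerated rates.

There are two reasons to expect a positive answer. NAG-GS is accelerated on unconstrained
quadratics~\cite{NAGGS}. Moreover, even without momentum, a well-chosen stepsize schedule improves
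the proximal-gradient rate to \(O(N^{-\log_2(1+\sqrt2)})\)~\cite{BA}. We show that the answer is
nevertheless negative for all deterministic tunings. The obstruction is that a single number
determines both the move to the next query point and the weight of the gradient found there, and
this number is chosen before that gradient is seen.

This paper makes three contributions. In all of them, \(\hmu\) and \(\gamma_0\) are arbitrary, the
method is run without restarts or additional oracle calls, and \(d=O(N)\).
\begin{enumerate}
\item[(i)] Let \(r\) be the indicator of the nonnegative orthant and let \(\kappa\) exceed an
absolute constant. For every deterministic step rule, adaptive or not, and every output rule, we
construct a strongly convex problem on which the output is at distance at least
\(cR\exp(-CN/\kappa)\) from the solution (Theorem~\ref{thm:strong}).
\item[(ii)] For the same regularizer and the same rules, we obtain an objective gap of at least
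\(cLR^2/N\) in the convex case (Theorem~\ref{thm:convex}). Both rates of~\cite{WEL} are therefore
optimal among deterministic tunings, up to the absolute constants \(c\) and \(C\).
\item[(iii)] When the steps are fixed in advance, both bounds also hold with
\(r=\lambda\norm{\cdot}_1\) for a suitable \(\lambda\) (Proposition~\ref{prop:l1}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} defines the problem
class and the admissible tunings. Section~\ref{sec:analysis} builds the hard instances and proves
the lower bounds. Section~\ref{sec:conclusion} lists the cases that remain open.

\subsection{Related work}
\label{sec:related}

\paragraph{Semi-implicit schemes and constant momentum.}
The Lyapunov estimate of Luo and Chen~\cite{LC} for the Gauss-Seidel scheme leaves a positive
squared-gradient term, which they remove with an extra gradient step. Our construction makes a
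term of this kind accumulate. When \(r=0\), the scheme is a heavy-ball method with coupled
coefficients~\cite{NAGGS}. For constant coefficients, Goujaud, Taylor and Dieuleveut~\cite{GTD}
ruled out acceleration by means of cycles, and Hernanz~\cite{Her} showed that the best factor is
\(1-(8+o(1))/\kappa\). Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT} traced the obstruction to a
half-step phase shift in the gradient query. They also use a spread of frequencies to keep an
orbit away from its own past, which is one role of our wave. These results rely on time
invariance. They do not cover variable steps or post-processing of the iterates.

\paragraph{Variable stepsizes.}
Silver stepsizes accelerate gradient descent~\cite{AP} and its proximal version~\cite{BA}. Lower
bounds for schedules fixed in advance were proved by Ma and Chen~\cite{MC} for gradient descent
(see also~\cite{JCY}) and by Ma and Zhang~\cite{MZ} for the heavy-ball method. The latter is the
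closest earlier result for variable steps. It concerns the last iterate and needs no constraint.
Since its class contains the silver schedule, no bound for that class can be of order \(1/N\). We
reach this order by using the coupling specific to Prox-NAG-GS, and we also allow adaptive steps
and arbitrary outputs. The idea of using a long step to send the iterates into a new orthogonal
direction appears in~\cite{MC}. Randomized heavy-ball schedules are studied in~\cite{HZ}; random
steps are outside our results.

\paragraph{Oracle lower bounds.}
Resisting oracles, and pairs of instances that differ in an unexplored direction, go back to
Nemirovski and Yudin~\cite{NY}. We turn the answers of our oracle into a function with the
interpolation theorem of Taylor, Hendrickx and Glineur~\cite{THG}.

\section{Composite problem and tunings of Prox-NAG-GS}
\label{sec:setting}

\subsection{Problem class}

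Except in Proposition~\ref{prop:l1}, \(r\) is the indicator function of \(\R^d_+\). Its proximal
operator is the positive part \([\,\cdot\,]_+\). The initial point is the feasible point
\[
    x_0=v_0=\tfrac R2\,(1,1,1,0,\dots,0).
\]
The smooth term will be obtained from the following result.

\begin{lemma}[Interpolation, {\cite[Theorem~4]{THG}}]
\label{lem:interp}
Let \((x_i,g_i,\varphi_i)\) be finitely many triples in \(\R^d\times\R^d\times\R\). There is a
convex \(M\)-smooth function with value \(\varphi_i\) and gradient \(g_i\) at each \(x_i\) if and
only if, for all \(i,j\),
\begin{equation}
\label{eq:interp}
    D(i,j):=\varphi_i-\varphi_j-\ip{g_j}{x_i-x_j}\ge\frac1{2M}\norm{g_i-g_j}^2 .
\end{equation}
\end{lemma}

\subsection{The algorithm}

We write Algorithm~1 of~\cite{WEL} in terms of \(a_k=\alpha_k/(1+\alpha_k)\in(0,1)\), where
\(\alpha_k>0\) is its step parameter. Set
\[
    \gamma_{k+1}=(1-a_k)\gamma_k+a_k\hmu,\qquad
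    \tau_k=\frac{a_k}{\gamma_{k+1}},\qquad b_k=\hmu\tau_k\in(0,1).
\]
The iteration is
\begin{equation}
\label{eq:alg}
\begin{aligned}
    x_{k+1}&=(1-a_k)x_k+a_kv_k,\\
    v_{k+1}&=\prox_{\tau_kr}\big((1-b_k)v_k+b_kx_{k+1}-\tau_k\nabla f(x_{k+1})\big).
\end{aligned}
\end{equation}

\begin{assumption}[Deterministic tuning]
\label{ass:tuning}
The numbers \(\hmu>0\) and \(\gamma_0>0\) are chosen before the first oracle call. Each
\(a_k\in(0,1)\) is a function of \((f(x_i),\nabla f(x_i))_{i\le k}\). The output \(\widehat x\) is
a function of \((f(x_i),\nabla f(x_i))_{i\le N}\). All these choices may also depend on
\(N,d,L,\mu\) and \(R\).
\end{assumption}

No regularity or stability condition is imposed on the steps. The output can be any of the points
\(x_k\) or \(v_k\), an average of them, or an extrapolation.

\section{Lower-bound analysis}
\label{sec:analysis}

We answer the queries while the method runs, and we construct \(f\) only at the end. The goal is
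to keep every queried value above a given level. We first rescale the iteration and separate short
steps from long steps. We then describe the response to each kind of step, and explain how the
construction is started from rest. The two theorems follow by hiding the solution along a
coordinate that the method never explores.

\subsection{Oracle answers and scaled variables}

By scaling, we take \(R=2\) and \(L=L_0\), where \(L_0\) is an absolute constant fixed in
Section~\ref{sec:strong}. The three coordinates equal to \(1\) at \(x_0\) are called \(s\), \(y\)
and \(w\). The oracle always returns a zero derivative in \(w\). Hence \(w\) stays equal to \(1\),
and we omit it until the proof of Theorem~\ref{thm:strong}.

At \(x_k\), the oracle returns the gradient \(\mu x_k+\bar g_k\) and, up to an additive constant,
the value \(\frac\mu2\norm{x_k}^2+\bar\varphi_k\). The sequence \((\bar g_k,\bar\varphi_k)\) is a
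sum of sequences \((g_k,\varphi_k)\) that we call \emph{pieces}. We add an index \(\star\) with
\(x_\star=0\), \(g_\star=0\) and \(\varphi_\star=0\), and define \(D(i,j)\) for each piece as
in~\eqref{eq:interp}. A piece \emph{acts} on a coordinate at index \(k\) if that entry of \(g_k\) is
nonzero. A piece is \emph{explicit} if it is sampled from a smooth convex function that vanishes at
the origin together with its gradient. A new piece may be introduced during the run if it is zero
at all earlier queries.

Set
\[
    \delta^2:=\hmu+2\mu .
\]
We fix a small absolute constant \(\eps>0\), subject to finitely many smallness conditions that
appear below. Until Section~\ref{sec:strong} we assume that \(\delta\le\eps^3\), and the constants
\(c,C>0\) and those in \(O(\cdot)\) do not depend on \(\eps\), \(\delta\), \(N\) or the tuning.

The first explicit piece is the \emph{baseline}
\[
    \frac\mu2s^2+\frac{2\hmu+\mu}{2}\big(\norm{x}^2-s^2\big).
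\]
Let \(g_k\) be the sum of the gradients of the other pieces. On every coordinate except \(s\), the
second line of~\eqref{eq:alg} becomes
\begin{equation}
\label{eq:v}
    v_{k+1}=\big[(1-b_k)v_k-\tau_k(\delta^2x_{k+1}+g_{k+1})\big]_+ .
\end{equation}
All iterates are nonnegative. Hence an entry of \(v_k\) cannot increase unless the corresponding
entry of \(g_{k+1}\) is negative. A coordinate that starts at zero and has not yet been used by any
piece other than the baseline has \(x=v=0\). We call it \emph{fresh}.

Define the momentum and the scaled steps by
\[
    p_k=\sqrt{\gamma_k}\,v_k,\qquad h_k=\frac{a_k}{\sqrt{\gamma_k}},\qquad
    \tilde h_k=\frac{a_k}{\sqrt{\gamma_{k+1}}},\qquad\beta_k=\sqrt{(1-a_k)(1-b_k)} .
\]
Since \(\gamma_{k+1}/\gamma_k=(1-a_k)/(1-b_k)\), we obtain
\begin{equation}
\label{eq:p}
    x_{k+1}=(1-a_k)x_k+h_kp_k,\qquad
    p_{k+1}=\big[\beta_kp_k-\tilde h_k(\delta^2x_{k+1}+g_{k+1})\big]_+ .
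\end{equation}
We regard \(h_k\) as the duration of step \(k\). The step is \emph{short} if \(h_k\le\eps^2\), and
\emph{long} otherwise. An index \(k\) is \emph{weakly damped} if
\(\sqrt{\gamma_k}\le10\delta\) and \(\hmu/\sqrt{\gamma_k}\le10\delta\).

\begin{lemma}[Scaled parameters]
\label{lem:param}
If \(k\) is weakly damped, then \(a_k\le10\delta h_k\). If, in addition, step \(k\) is short, then
\[
    b_k\le20\delta h_k,\qquad\beta_k=1-O(\delta h_k),\qquad\tilde h_k=h_k(1+O(\delta h_k)).
\]
If step \(k\) is long and \(k+1\) is weakly damped, then \(\tilde h_k\ge\eps^2/2\).
\end{lemma}

\begin{proof}
We have \(a_k=h_k\sqrt{\gamma_k}\). For a short step this gives \(\gamma_{k+1}\ge\gamma_k/2\), so
\(b_k\le2h_k\hmu/\sqrt{\gamma_k}\). The next two estimates follow, because
\(\tilde h_k/h_k=\sqrt{(1-b_k)/(1-a_k)}\). For a long step with \(b_k\le1/2\), the same identity
gives \(\tilde h_k\ge h_k/2\). If \(b_k>1/2\), then
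\(\tilde h_k=b_k\sqrt{\gamma_{k+1}}/\hmu\ge1/(20\delta)\).
\end{proof}

\subsection{Why a fixed orbit is not enough}

This subsection gives motivation only. If we ignore the damping, the baseline and the constraint
in~\eqref{eq:p}, the energy \(E_k=\varphi_k+\frac12\norm{p_k}^2\) satisfies
\[
    E_{k+1}-E_k=\tfrac12h_k^2\norm{g_{k+1}}^2-D(k,k+1).
\]
For a quadratic and a constant stable step, the two terms cancel on average. An oracle that knows
\(h_k\) can instead place the curvature near the beginning of the segment \([x_k,x_{k+1}]\), which
makes \(D(k,k+1)\) small. The relative gain is then \(ch_k^2\), while the damping costs
\(C\delta h_k\). Whatever \(h_k\) is, the net relative loss is at most \(O(\delta^2)\). For
\(\hmu\le\mu\), this is \(O(1/\kappa)\).

The difficulty is consistency. The placement of the curvature depends on the step, so a trajectory
that returns near an earlier query may demand incompatible answers. We avoid returns by storing
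the energy in a wave that keeps moving into fresh coordinates. A long step destroys the wave, but
it also leaves room for a steep wall that starts a stronger one.

\subsection{A travelling wave}

Fix three smooth nonnegative functions. The function \(\chi\) is even, supported in \([-1,1]\), and
\(\int\chi^2=1\). The function \(\omega\) is supported in \([2,3]\), and \(\int\omega=1\). The
function \(\psi\), defined on \([0,\infty)\), equals \(t^2\) on \([0,1/2]\) and vanishes for
\(t\ge1\).

We consider functions of \(\xi\in\R\cup\{*\}\), with Lebesgue measure on \(\R\) and a unit mass at
\(*\). We put \(|{*}|=0\) and \(\chi(*)=0\). For \(t\ge0\) and a constant \(\eta>0\), define
\[
    P(t,\xi)=\tfrac12\big(\chi(\xi-t)+\chi(\xi+t)\big)\quad(\xi\in\R),\qquad P(t,*)=\eta\psi(t),
\]
\[
    X(t)=\int_0^tP,\qquad G(t,\xi)=-\partial_tP(t,\xi)+\omega(t-|\xi|),\qquad
    \Phi(t)=\tfrac12\big(1-\norm{P(t)}^2\big).
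\]
On \(\R\), the function \(X\) is d'Alembert's solution of the wave equation. The term \(\omega\) is
a brake that acts after the wave has passed. The following facts are immediate:
\begin{itemize}
\item \(P\ge0\), \(P(0)=\chi\), \(G(0)=0\) and \(\norm{P(t)}^2\ge1/2\);
\item \(P(t,\xi)=0\) unless \(-1<t-|\xi|<1\), and \(G(t,\xi)=0\) unless \(-1<t-|\xi|<3\);
\item \(\Phi(0)=0\) and \(\Phi'=\ip GP\).
\end{itemize}

\begin{lemma}[Strict convexity along the wave]
\label{lem:template}
There are absolute constants \(\eta,c>0\) and \(\bar t\in(0,1/2]\) such that, for all
\(t,t'\ge0\),
\begin{align}
    \ip{\partial_tG(t)}{P(t')}&\ge c&&\text{if }|t-t'|\le\bar t,\label{eq:T1}\\
    \Phi(t')-\Phi(t)-\ip{G(t)}{X(t')-X(t)}&\ge c&&\text{if }|t-t'|\ge\bar t,\label{eq:T2}\\
    \Phi(t)+\ip{G(t)}{X(\infty)-X(t)}&\le-c\min\{1,t\}.\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
Let \(Q(u)=\frac12\int_\R(\partial_\xi u)^2\). On \(\R\), we have
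\(-\partial_tP=-\partial_\xi^2X\), which is the gradient of \(Q\) at \(X\). Also
\(\partial_\xi X=\frac12(\chi(\xi+t)-\chi(\xi-t))\), so \(\Phi=Q(X)-\eta^2\psi^2/2\).

For \(|t-t'|\le1/2\), the brake does not contribute to~\eqref{eq:T1}. The left-hand side is then
\(\int_\R\partial_\xi P(t)\,\partial_\xi P(t')+O(\eta^2)\). At \(t'=t\) this integral is positive,
and it is constant for \(t\ge1\). Uniform continuity gives \(\bar t\), independently of \(\eta\),
and~\eqref{eq:T1} holds for small \(\eta\).

Where the brake is nonzero, \(X(t,\xi)=X(\infty,\xi)\ge X(t',\xi)\). Its contribution
to~\eqref{eq:T2} is therefore nonnegative, and the left-hand side is at least
\(Q(X(t')-X(t))-O(\eta^2)\). For \(t\ne t'\), the difference \(X(t')-X(t)\) has compact support and
nonzero integral over \(\R\), so this value of \(Q\) is positive. It depends only on \(|t-t'|\) when
\(t,t'\ge1\), and it is at least \(1/4\) when \(|t-t'|\ge2\). By compactness,~\eqref{eq:T2} holds
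for small \(\eta\).

Finally, \(X(\infty)\) is constant on \(\R\), so the left-hand side of~\eqref{eq:T3} equals
\[
    -Q(X(t))-\tfrac12\eta^2\psi(t)^2-\eta^2\psi'(t)\int_t^\infty\psi .
\]
For \(t\le1/2\), the last term is at most \(-2\eta^2t\int_{1/2}^1\psi\). For \(t\ge1/2\), the
quantity \(Q(X(t))\) is bounded away from zero and dominates when \(\eta\) is small.
\end{proof}

A \emph{block} is a family of coordinates indexed by \(\eps\mathbb Z\cup\{*\}\), with inner product
\[
    \ip u{u'}=\eps\sum_{\xi\in\eps\mathbb Z}u(\xi)u'(\xi)+u(*)u'(*).
\]
This is a positive rescaling of Euclidean coordinates, so~\eqref{eq:p} holds for each \(\xi\). Only
finitely many of these coordinates will be used. The functions above are Lipschitz in \(\xi\), and
\(P(t)\) and \(G(t)\) are supported in at most two intervals of bounded length. Sampling them on a
block therefore changes their inner products by \(O(\eps)\). For products with \(G(t)\) the error
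is \(O(\eps\min\{1,t\})\), since \(G(t)\) and its Lipschitz constant are \(O(t)\).

\subsection{Short steps}

The next two definitions describe the beginning and the end of a wave. In both, vectors are
restricted to the set of coordinates \(B\).

\begin{definition}[Launch]
A block \(B\) is \emph{launched} at index \(e\) with amplitude \(\sigma_e>0\) if all \(k\ge e\) are
weakly damped, no existing piece except the baseline acts on \(B\) after index \(e\), and
\[
    p_e=\sigma_e\chi,\qquad x_i=o_i\chi\quad\text{with }0\le o_i\le o_e\le20\eps\sigma_e
    \quad(i\le e).
\]
\end{definition}

\begin{definition}[Exposure]
A set \(B\) is \emph{exposed} at index \(K\) if step \(K\) is long, all \(k>K\) are weakly damped,
no existing piece except the baseline acts on \(B\) after index \(K\), \(p_K\ne0\), and
\begin{equation}
\label{eq:exposed}
    \ip u{x_{K+1}}-\zeta\ge\max_{i\le K}\ip u{x_i},\qquad\delta\ip u{x_K}\le\norm{p_K},
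\end{equation}
where \(u=p_K/\norm{p_K}\) and \(\zeta=h_K\norm{p_K}/8\). We call \(\zeta\) the \emph{depth}, and we
write \(\theta_j=\prod_{l=K+1}^{j-1}(1-a_l)\) for \(j>K\).
\end{definition}

\begin{proposition}[Response to short steps]
\label{prop:wave}
Let \(B\) be launched at \(e\). Let \(K\ge e\) be the first index whose step is long, or \(K=N\) if
there is none, and set \(t_k=\sum_{j=e}^{k-1}h_j\). The oracle can add a piece that acts only on
\(B\) and is zero for \(k\le e\) and for \(k>K\), such that the following holds for some numbers
\(\sigma_k>0\) and an absolute constant \(C_1\).
\begin{enumerate}
\item[(a)] For \(i,j\in\{0,\dots,K,\star\}\), we have \(D(i,j)\ge c\norm{g_i-g_j}^2\).
\item[(b)] For \(e\le k\le K\), we have
\(\sigma_k\ge\frac12\sigma_e\exp\big(\sum_{j=e}^{k-1}(b_j-C_1\delta^2)\big)\). Moreover,
\(\varphi_k\ge c\sigma_k^2\) if \(t_k\ge1\).
\item[(c)] If \(K<N\), then \(B\) is exposed at \(K\) and \(\norm{p_K}\ge\sigma_K/2\).
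\item[(d)] If \(v_j=0\) on \(B\) for all \(j>K\), then, for \(i\le K<j\),
\[
    D(i,j)\ge c\norm{g_i}^2,\qquad D(j,i)\ge c\norm{g_i}^2-C\theta_j^2(1+h_K)^2\sigma_K^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All vectors are restricted to \(B\). Write \(\Delta x_k=x_{k+1}-x_k\) and
\(\Delta g_k=g_{k+1}-g_k\). Let \(\vartheta\in(0,1/2]\) be an absolute constant, chosen in Step~2.
Starting from \(\varphi_e=0\), define up to index \(K\)
\begin{equation}
\label{eq:wave}
    g_k(\xi)=\sigma(\xi)G(t_k,\xi),\qquad
    \varphi_{k+1}=\varphi_k+\ip{(1-\vartheta)g_{k+1}+\vartheta g_k}{\Delta x_k},
\end{equation}
\[
    E_k=\varphi_k+\tfrac12\norm{p_k}^2,\qquad\sigma_k^2=2E_k/\norm\chi^2 .
\]
For \(|\xi|\le1\), we take \(\sigma(\xi)=\sigma_e\). For \(|\xi|>1\), we take
\(\sigma(\xi)=\sigma_k\), where \(k\) is the last index with \(t_k\le|\xi|-1\). This value is first
needed at index \(k+1\), so the rule uses only the past. Step~2 shows that \(E_k\) stays positive.

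\emph{Step 1: one coordinate.}
We claim that, for \(e\le k\le K\),
\begin{equation}
\label{eq:track}
\begin{aligned}
    &p_k(\xi)=\sigma(\xi)\big(P(t_k,\xi)+O(\eps)\big),\quad
    x_k(\xi)=\sigma(\xi)\big(X(t_k,\xi)+O(\eps)\big)&&\text{if }t_k\le|\xi|+10,\\
    &p_k(\xi)=0\ \text{ if }t_k\ge|\xi|+3,\qquad
    p_k(\xi)=x_k(\xi)=0\ \text{ if }t_k\le|\xi|-1 .
\end{aligned}
\end{equation}
The last statement is clear. In the first line, the coordinate has been moving for a time at most
\(12\), so~\eqref{eq:p} shows that \(p_k(\xi)\) and \(x_k(\xi)\) are \(O(\sigma(\xi))\). By
Lemma~\ref{lem:param},
\[
    p_{k+1}(\xi)=\big[p_k(\xi)-h_k\sigma(\xi)G(t_{k+1},\xi)\big]_++O(\delta h_k\sigma(\xi)).
\]
Since \(P\ge0\), and \(P\) vanishes near the support of the brake,
\[
    P(t_{k+1},\xi)=\big[P(t_k,\xi)-h_kG(t_{k+1},\xi)\big]_++O(h_k^2).
\]
The positive part is nonexpansive, so the errors add up to \(O(\eps^2\sigma(\xi))\). Summing the
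first equation of~\eqref{eq:p} then gives the estimate for \(x_k(\xi)\). After time \(|\xi|+1\), the
momentum is \(O(\eps\sigma(\xi))\) and \(g_k(\xi)\ge0\). The brake has total impulse
\(\sigma(\xi)(1+O(\eps))\). Hence the momentum is exactly zero by time \(|\xi|+3\), and it remains
zero.

\emph{Step 2: the energy.}
Suppose inductively that the amplitudes already assigned with \(|\xi|\ge t_k-10\) lie in
\([\sigma_k/2,2\sigma_k]\). Only the coordinates with \(t_k-3\le|\xi|\le t_k+2\) contribute to
\(E_{k+1}-E_k\). On them,
\[
    \Delta x_k=h_kp_k+O(\delta h_k\sigma_k),\qquad
    p_{k+1}=[p_k-\iota]_+,\qquad\iota=h_kg_{k+1}+O(\delta h_k\sigma_k).
\]
For a number \(p\ge0\), the quantity \(\frac12[p-\iota]_+^2-\frac12p^2+p\iota\) lies in
\([0,\iota^2/2]\), and it equals \(\iota^2/2\) when \(p\ge\iota\). Let \(I_k\) be its weighted sum
over the block. The terms \(h_k\ip{g_{k+1}}{p_k}\) cancel, and we get
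\[
    E_{k+1}-E_k=I_k-\vartheta\ip{\Delta g_k}{\Delta x_k}+O(\delta h_k\sigma_k^2).
\]
Both \(I_k\) and \(\ip{\Delta g_k}{\Delta x_k}\) are \(O(h_k^2\sigma_k^2)\). Thus
\(|E_{k+1}-E_k|\le C\eps h_kE_k\), and \(\sigma_k\) changes by a factor \(1+O(\eps)\) over any time
interval of length \(12\). This closes the induction. It also allows us to replace \(\sigma(\xi)\)
by \(\sigma_k\) in~\eqref{eq:track}.

Let \(t_k\ge1\), and fix an interval on which \(\chi\) and \(|\chi'|\) are bounded away from zero.
If \(|\xi|-t_k\) lies in this interval, then \(p_k(\xi)\ge c\sigma_k\ge\iota(\xi)\) and
\(|g_{k+1}(\xi)|\ge c\sigma_k\). Hence \(I_k\ge(ch_k^2-C\delta h_k)\sigma_k^2\). We fix
\(\vartheta\) so small that its term takes at most half of \(ch_k^2\sigma_k^2\). Using
\(b_k\le20\delta h_k\) and minimizing over \(h_k\), we obtain
\[
    \log(\sigma_{k+1}/\sigma_k)\ge ch_k^2-C\delta h_k\ge b_k-C_1\delta^2 .
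\]
Over the steps with \(t_k<1\), the amplitude changes by a factor \(1+O(\eps)\) and
\(\sum b_k=O(\delta)\). This proves the first part of (b). We also have
\begin{equation}
\label{eq:phi}
    \varphi_k=\sigma_k^2\big(\Phi(t_k)+O(\eps\min\{1,t_k\})\big).
\end{equation}
For \(t_k\le1\), this follows by summing~\eqref{eq:wave}. For \(t_k\ge1\), it follows from
\(\varphi_k=E_k-\frac12\norm{p_k}^2\).

\emph{Step 3: close pairs.}
Let \(e\le i<j\le K\) and \(t_j-t_i\le\bar t\). For \(i\le l,m<j\), the
estimates~\eqref{eq:track} and~\eqref{eq:T1} give
\[
    \ip{\Delta g_m}{\Delta x_l}
    =h_mh_l\sigma_i^2\big(\ip{\partial_tG(t_m)}{P(t_l)}+O(\eps)\big)\ge ch_mh_l\sigma_i^2 .
\]
By~\eqref{eq:wave}, with all indices in \(\{i,\dots,j-1\}\),
\begin{align*}
    D(i,j)&=\sum_{m>l}\ip{\Delta g_m}{\Delta x_l}+\vartheta\sum_l\ip{\Delta g_l}{\Delta x_l},\\
    D(j,i)&=\sum_{m<l}\ip{\Delta g_m}{\Delta x_l}+(1-\vartheta)\sum_l\ip{\Delta g_l}{\Delta x_l}.
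\end{align*}
Both are at least \(c\sigma_i^2(t_j-t_i)^2\), whatever the ratios between the steps. If instead
\(\bar t\le t_j-t_i\le5\), then~\eqref{eq:track},~\eqref{eq:phi} and~\eqref{eq:T2} show that both
are at least \(c\sigma_i^2\). Since \(\norm{g_i-g_j}\le C\sigma_i(t_j-t_i)\), claim (a) holds for
all these pairs.

\emph{Step 4: the origin and the indices before the launch.}
Let \(i\le e\) or \(i=\star\), with \(o_\star=0\), and let \(e\le j\le K\). Then
\[
    D(j,i)=\varphi_j=D(j,e),\qquad D(i,j)=D(e,j)+(o_e-o_i)\ip{g_j}\chi .
\]
If \(t_j\le\bar t\), then \(\ip{g_j}\chi\ge0\) by~\eqref{eq:T1} with \(t'=0\), and Step~3 applies. If
\(t_j\ge\bar t\), the two quantities equal \(\sigma_j^2\Phi(t_j)\) and
\(\sigma_j^2(\ip{G(t_j)}{X(t_j)}-\Phi(t_j))\) up to \(O(\eps\sigma_j^2)\), and we
use~\eqref{eq:T2} with one time equal to zero. In both cases,
\begin{equation}
\label{eq:star}
    \min\{\varphi_j,D(i,j)\}\ge c\sigma_j^2\min\{1,t_j\}^2\ge c\norm{g_j}^2 .
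\end{equation}
This proves (a) for these pairs and completes (b).

\emph{Step 5: distant pairs.}
Let \(e\le i<j\le K\) and \(t_j>t_i+5\). The supports of \(g_j\) and \(x_i\) are disjoint, so
\(D(i,j)=\varphi_i+D(\star,j)\), and~\eqref{eq:star} suffices. For the other order, put
\[
    \mathcal A_i(x)=\varphi_i+\ip{g_i}{x-x_i},\qquad\text{so that}\qquad
    D(j,i)=\varphi_j-\mathcal A_i(x_j).
\]
Let \(m\) be the first index with \(t_m\ge t_i+4\). On the support of \(g_i\), the momentum vanishes
from index \(m\) on. Hence \(x_j=\theta x_m\) there, for some \(\theta\in[0,1]\). By
\eqref{eq:track},~\eqref{eq:phi} and~\eqref{eq:T3},
\[
    \mathcal A_i(x_m)\le\sigma_i^2\big(-c+O(\eps)\big)\min\{1,t_i\}\le-c\norm{g_i}^2 .
\]
Also \(\mathcal A_i(0)=-D(\star,i)\le-c\norm{g_i}^2\). Since \(\mathcal A_i\) is affine,
\begin{equation}
\label{eq:ray}
    \mathcal A_i(\theta x_m)\le-c\norm{g_i}^2\qquad(0\le\theta\le1).
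\end{equation}
Together with~\eqref{eq:star}, this completes (a).

\emph{Step 6: the long step.}
By~\eqref{eq:track}, \(\norm{p_K}\ge\sigma_K/2\) and \(\ip u{x_K}\le C\sigma_K\). A coordinate in the
support of \(p_K\) has been moving for a time at most \(5\) since index \(e\). Because
\(x_{k+1}\ge(1-a_k)x_k\), and \(x_i\le x_e\) for \(i\le e\), it satisfies
\(x_i(\xi)\le(1+C\delta)x_K(\xi)\) for all \(i\le K\). Therefore
\[
    \ip u{x_{K+1}-x_i}\ge h_K\norm{p_K}-C\delta(1+h_K)\sigma_K\ge\zeta,
\]
since \(h_K>\eps^2\) and \(\delta\le\eps^3\). This proves (c).

For (d), the case \(i\le e\) is trivial. Otherwise \(D(i,j)=\varphi_i\) and
\(D(j,i)=-\mathcal A_i(x_j)\), with \(x_j=\theta_jx_{K+1}\). If \(t_i\le t_K-5\), we
use~\eqref{eq:ray}. If not, \(x_{K+1}=O((1+h_K)\sigma_K)\) on the support of \(g_i\), and
\[
    D(j,i)=D(\star,i)-\theta_j\ip{g_i}{x_{K+1}}
    \ge c\norm{g_i}^2-C\theta_j(1+h_K)\sigma_K\norm{g_i}.
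\]
Young's inequality gives the claim.
\end{proof}

\subsection{Long steps}

At a long step, we place a wall between the new query and all the earlier ones. The wall stops the
old coordinates and launches a new block. It also keeps a positive value, which will compensate
for the negative term in Proposition~\ref{prop:wave}(d).

\begin{proposition}[Response to a long step]
\label{prop:wall}
Let \(B\) be exposed at \(K\) with depth \(\zeta\). Take a fresh coordinate \(\ell\) and a fresh
block with variable \(x'\). Set \(\Lambda=\eps^{-5}\) and \(Z=\ip u{x_{K+1}}-\zeta\), and add the
explicit piece
\[
    W(x)=\frac\Lambda2\big([q(x)]_+^2+\ell^2\big),\qquad q(x)=\ip ux-Z-\ell-\ip\chi{x'} .
\]
This piece is zero at \(x_0,\dots,x_K\). If no later piece acts on \(B\), then:
\begin{enumerate}
\item[(a)] \(v_j=0\) on \(B\) and \(W(x_j)\ge\Lambda\theta_j^2\zeta^2/20\) for all \(j>K\);
\item[(b)] the new block is launched at the last index \(e\) with \(q(x_e)>0\), with
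\(\sigma_e\ge\zeta/(3\eps^3)\), and the time elapsed from \(K+1\) to \(e\) is at most \(2\eps^3\).
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:exposed}, \(Z\ge0\) and \(q(x_i)\le0\) for \(i\le K\). So \(W\) and its gradient vanish
at these points and at the origin. Write \(q_k=q(x_k)\), and let \(p^\ell_k\) and \(p'_k\) be the
momenta of \(\ell\) and of the new block. The norm \(\norm{p_K}\) refers to \(B\). We have
\(q_{K+1}=\zeta\). Put \(\nu=\tilde h_K\Lambda\zeta\). By Lemma~\ref{lem:param},
\begin{equation}
\label{eq:nu}
    \zeta\le2\eps^3\nu,\qquad\norm{p_K}\le16\eps\nu .
\end{equation}
At index \(K+1\), the wall subtracts \(\nu u\ge p_K\) from the momentum of \(B\). This momentum
becomes zero, and it stays zero by~\eqref{eq:v}. At the same index, \(p^\ell=\nu\) and
\(p'=\nu\chi\). For \(k>K\),
\begin{equation}
\label{eq:q}
    q_{k+1}=(1-a_k)q_k-a_kZ-h_k\big(p^\ell_k+\ip\chi{p'_k}\big).
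\end{equation}
Hence \(q_k\) stays nonpositive once it is nonpositive. In particular, the oracle recognizes the
index \(e\) when it receives the query \(x_{e+1}\), which is the first one that the new wave
affects.

Up to index \(e\), the vectors \(x'_k\) and \(p'_k=\nu_k\chi\) are multiples of \(\chi\). We show by
induction that \(p^\ell_k\) and \(\nu_k\) lie in \([0.9\nu,1.1\nu]\) for \(K<k\le e\). Assume this up
to some \(k\le e\). By~\eqref{eq:exposed} and~\eqref{eq:nu},
\[
    a_k(Z+\zeta)\le10h_k\delta\ip u{x_{K+1}}\le10h_k\big(\norm{p_K}+8\delta\zeta\big)
    =O(\eps h_k\nu).
\]
Thus~\eqref{eq:q} shows that \(\zeta-q_{k+1}-(1-a_k)(\zeta-q_k)\) lies between \(h_kp^\ell_k\) and
\(3h_kp^\ell_k\). Comparing with \(\ell_{k+1}=(1-a_k)\ell_k+h_kp^\ell_k\) gives
\begin{equation}
\label{eq:latch}
    \ell_j\le\zeta-q_j\le3\ell_j\qquad(K<j\le k+1).
\end{equation}
Equation~\eqref{eq:q} also gives \(q_{j+1}\le q_j-h_j\nu\) for \(K<j\le k\). If \(k+1\le e\), the time
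from \(K+1\) to \(k+1\) is therefore at most \(\zeta/\nu\le2\eps^3\), and all these steps are short.
By~\eqref{eq:latch}, the gradients during this time are \(O(\Lambda\zeta)\). They change the momenta
by \(O(\Lambda\zeta\eps^3)=O(\eps\nu)\), and the damping changes them by less. This closes the
induction.

The momenta stay close to \(\nu\) and \(\sqrt{\gamma_k}\le10\delta\), so \(x'_k\) increases up to
index \(e\), and \(x'_e\le3\eps^3\nu\chi\). With \(\sigma_e=\nu_e\ge0.9\nu\), this proves (b). For
\(j\le e+1\), inequality~\eqref{eq:latch} gives \([q_j]_++3\ell_j\ge\zeta\), so
\(W(x_j)\ge\Lambda\zeta^2/20\). For \(j>e+1\), we have
\(\ell_j\ge\theta_j\ell_{e+1}\ge\theta_j\zeta/3\). This proves (a).
\end{proof}

\subsection{Starting from rest}

The first indices need not be weakly damped, and no block is moving yet. We apply a constant force
until the method has built up enough momentum. The recursion for \(\gamma_k\) then forces weak
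damping.

\begin{lemma}[Response to a constant force]
\label{lem:force}
Let \(S_0=T_0=0\) and
\[
    S_{k+1}=(1-b_k)S_k+\delta^2\tau_k,\qquad T_{k+1}=(1-a_k)T_k+a_kS_k,\qquad
    \Pi_k=\gamma_kS_k^2/\delta^2 .
\]
These sequences are nondecreasing, and \(T_k\le\Pi_k\le S_k\). If \(\Pi_k\ge1/100\), then \(k\) is
weakly damped. If \(T_k\le1/50\), then \(T_k\le2S_k/3\).
\end{lemma}

\begin{proof}
Let \(A_k=\prod_{j<k}(1-a_j)^{-1}\). By induction,
\[
    A_k\gamma_k=\gamma_0+\hmu(A_k-1),\qquad
    S_k=\frac{\delta^2(A_k-1)}{\gamma_0+\hmu(A_k-1)},\qquad
    A_kT_k=\sum_{j<k}(A_{j+1}-A_j)S_j .
\]
Hence \(\Pi_k=(1-1/A_k)S_k\), and the first claims follow. We also have
\(\gamma_kS_k\le\delta^2\) and \(\hmu S_k\le\delta^2\), so both \(\gamma_k\) and \(\hmu^2/\gamma_k\)
are at most \(\delta^2/\Pi_k\). Finally, \(S_j\le\delta^2(A_j-1)/\gamma_0\), and comparison with an
integral gives
\[
    T_k\le\frac{\delta^2(A_k-1)}{2\gamma_0}=\frac{S_k}{2(1-\hmu S_k/\delta^2)} .
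\]
This is at most \(2S_k/3\) if \(S_k\le1/4\). If \(S_k>1/4\), the last claim is trivial.
\end{proof}

\begin{proposition}[Initial phase]
\label{prop:start}
Using at most two explicit pieces, the oracle can arrange that there is an index \(n\le N\) with
\(y_k\ge0.9\) for all \(k\le n\), and that one of the following events occurs after a possibly empty
sequence of short, weakly damped steps that starts at \(n\) and lasts at most \(9\eps\):
\begin{enumerate}
\item[(a)] the run ends;
\item[(b)] a coordinate other than \(s\) and \(y\) is exposed, with depth
\(\zeta\ge\eps^2\delta/400\);
\item[(c)] a block is launched, with amplitude at least \(\delta/175\).
\end{enumerate}
This holds provided that later pieces act only on that coordinate or block and on fresh
coordinates.
\end{proposition}

\begin{proof}
\emph{Step 1: the constant force.}
Take two fresh coordinates \(z\) and \(\tilde z\). The oracle first answers with the linear function
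\(\delta^2(y-(z+\tilde z)/2)\), so \(z_k=\tilde z_k\). Put \(\Gamma=2+\hmu/\delta^2\in[2,3]\).
Equation~\eqref{eq:v} reads
\begin{align*}
    v^z_{k+1}&=\big[(1-b_k)v^z_k+\delta^2\tau_k(\tfrac12-z_{k+1})\big]_+,\\
    1-v^y_{k+1}&=\min\big\{1,\ (1-b_k)(1-v^y_k)+\delta^2\tau_k(\Gamma-1+y_{k+1})\big\}.
\end{align*}
The sequences \(v^y_k\) and \(y_k\) are nonincreasing. As long as \(T_k\le1/50\), comparison with
Lemma~\ref{lem:force} gives
\begin{equation}
\label{eq:ramp}
    0.49S_k\le v^z_k\le\tfrac12S_k,\quad z_k\le\tfrac12T_k,\quad
    1-y_k\le\Gamma T_k,\quad1-v^y_k\ge\min\{1,0.98\,\Gamma S_k\}.
\end{equation}
In particular, \(y_k\ge0.9\) and \(z_k\le0.7v^z_k\), so \(z_k\) is nondecreasing.

Let \(n<N\) be the first index at which
\[
    \text{(I)}\quad\Pi_n<1/100\ \text{ and }\ T_{n+1}>1/50,
    \qquad\text{or}\qquad\text{(II)}\quad\Pi_n\ge1/100 .
\]
If there is none, put \(n=N\), and (a) holds. In every case \(T_n\le1/50\). Before answering at
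\(x_{n+1}\), we replace the linear function by the explicit piece
\[
    H\big(y-\tfrac12(z+\tilde z)-Y\big),\qquad Y=y_n-z_n-\delta^2>0,
\]
where \(H(0)=0\) and \(H'(q)=\min\{[q]_+,\delta^2\}\). We call it the \emph{push}. Its argument
\(q_k\) is at least \(q_n=\delta^2\) for \(k\le n\). It therefore reproduces the earlier gradients,
and the earlier values up to one additive constant, which we put into \(f\).

In cases (I) and (II), we have \(S_n\ge1/100\). By~\eqref{eq:ramp} and \(T_n\le2S_n/3\),
\[
    1-Y\le(\Gamma+\tfrac12)T_n+\delta^2\le\min\{1,0.98\,\Gamma S_n\}\le1-v^y_n .
\]
Thus \(v^y_k\le Y\) for all \(k\ge n\), and
\begin{equation}
\label{eq:push}
    q_{k+1}\le(1-a_k)q_k-\tfrac12h_kp^{\tilde z}_k\qquad(k\ge n).
\end{equation}
Once the push vanishes, it vanishes for the rest of the run. Put
\(\bar p=\sqrt{\gamma_n}\,v^z_n\) and \(\varrho=z_n/v^z_n\in[0,0.7]\). Since
\(T_n\le\sqrt{\Pi_n/50}\),
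\[
    \bar p\ge0.49\,\delta\sqrt{\Pi_n},\qquad\delta z_n\le0.15\,\bar p .
\]

\emph{Step 2: case (I).}
Here \(\Pi_{n+1}\ge T_{n+1}>1/100\), so all \(k>n\) are weakly damped. Moreover,
\(a_nS_n\ge T_{n+1}-T_n>1/100\). Hence
\[
    h_n=\frac{a_nS_n}{\delta\sqrt{\Pi_n}}\ge\frac1{10\delta},\qquad
    h_n\bar p=a_nv^z_n\ge0.0049 .
\]
Step \(n\) is long, and the push vanishes at \(n+1\) by~\eqref{eq:push}. Since
\(\tilde z_{n+1}-\tilde z_n\ge0.3h_n\bar p\), the coordinate \(\tilde z\) is exposed at \(n\), and (b)
holds.

\emph{Step 3: case (II).}
Now all \(k\ge n\) are weakly damped, and \(\bar p\ge\delta/25\). Take a fresh block with variable
\(x'\), and add the explicit piece
\[
    U(x)=\frac1{2\eps^2}\Big[z-z_n-\tfrac12\ip\chi{x'}\Big]_+^2 ,
\]
which is zero at \(x_0,\dots,x_n\). Measure the time \(t_k\) from index \(n\). As long as the steps
are short and \(t_k\le9\eps\), equation~\eqref{eq:p} gives
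\[
    p^{\tilde z}_k=(1+O(\delta))\bar p,\qquad
    \sqrt{\gamma_k}\,\tilde z_k=(\varrho+O(\delta))\bar p,
\]
and the second estimate also holds for \(z\), since \(0\le p^z_k\le2\bar p\). In particular,
\(\tilde z\) keeps increasing. By~\eqref{eq:push}, the push vanishes once \(t_k>75\delta\). If a long
step \(K\) begins before time \(8\eps\), then the push vanishes at \(K+1\) and
\(\tilde z_{K+1}-\tilde z_K\ge h_Kp^{\tilde z}_K/4\). So \(\tilde z\) is exposed and (b) holds. In
that case the later motion of \(z\) and \(x'\) plays no role.

Otherwise, unless the run ends, let \(e\) be the first index with \(t_e\ge8\eps\). Define
\[
    \Theta_k=\frac{z_k-z_n-\frac12\ip\chi{x'_k}}{\eps\bar p},\qquad
    J_n=0,\qquad J_{k+1}=J_k+\frac{\tilde h_k}\eps[\Theta_{k+1}]_+ .
\]
For \(k\le e\), we have \(\Theta_k\le18\), so \(J_k=O(1)\). The push acts only while \(J_k\le1/2\).
Hence~\eqref{eq:p} gives
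\begin{equation}
\label{eq:coll}
    \frac{p^z_k}{\bar p}=[1-J_k]_++O(\delta),\qquad
    \frac{p^z_k}{\bar p}\le[1+C\delta-J_k]_+,\qquad
    p'_k=\big(\tfrac12J_k+O(\delta)\big)\bar p\,\chi .
\end{equation}
Consequently,
\[
    \Theta_{k+1}=\Theta_k+\frac{h_k}\eps\big(V(J_k)+O(\eps)\big),\qquad
    V(J)=[1-J]_+-\varrho-J/4 .
\]
This is an Euler scheme, with steps at most \(\eps\), for the Lipschitz system
\(\Theta'=V(J)\), \(J'=[\Theta]_+\), started at zero. By Gronwall's inequality, its error on
\([0,9]\) is \(O(\eps)\).

For the exact solution, \(\Theta'(0)\ge0.3\), and \(\Theta''\le-\Theta/4\) almost everywhere while
\(\Theta>0\). So \(\Theta\) returns to zero by time \(2\pi\). Until then,
\(\Theta^2/2=\int_0^JV\), and this integral is positive for \(0<J\le1-\varrho\). At the return we
therefore have \(J>1-\varrho\) and \(V(J)<0\). Afterwards \(J\) is constant and \(\Theta\) decreases
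linearly. By compactness in \(\varrho\in[0,0.7]\), we conclude that
\[
    \Theta_e<0,\qquad J_e\ge1-\varrho+c .
\]
By~\eqref{eq:coll}, \(p^z_e\le[\varrho-c/2]_+\bar p\le(1-c/2)\sqrt{\gamma_n}\,z_n\). Hence
\(v^z_e\le z_n\). Since \(v^z_k\) no longer increases, \(\Theta_{k+1}\le(1-a_k)\Theta_k\le0\) for all
\(k\ge e\), and \(U\) never acts again.

Finally, \(x'_k=o_k\chi\) and \(p'_k=\nu_k\chi\) for \(k\le e\). The piece \(U\) only pushes this block
forward, so \(\nu_k\ge(1-O(\delta))\max_{i\le k}\nu_i\) and \(o_k\le2t_k\nu_k\). It follows that
\(o_k\) is nondecreasing and \(o_e\le20\eps\nu_e\). Since \(\nu_e\ge\bar p/7\), event (c) holds.
\end{proof}

\subsection{Strongly convex case: two indistinguishable problems}
\label{sec:strong}

The oracle begins with Proposition~\ref{prop:start}. It then applies Proposition~\ref{prop:wave} to
each launched block and Proposition~\ref{prop:wall} to each exposed set, until the run ends.

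\begin{proposition}[Consistency and persistent values]
\label{prop:floor}
There are absolute constants \(M\ge1\) and \(c,C>0\) such that, if \(\mu\le\eps^6/20\), then for every
tuning the oracle can answer using at most \(CN\) coordinates, so that the triples
\((x_i,\bar g_i,\bar\varphi_i)\), \(i\in\{0,\dots,N,\star\}\), satisfy~\eqref{eq:interp} and
\begin{equation}
\label{eq:floor}
    \bar\varphi_k\ge c\mu\exp(-C\mu N)\qquad(0\le k\le N).
\end{equation}
\end{proposition}

\begin{proof}
Assume first that \(\delta\le\eps^3\).

\emph{Consistency and dimension.}
Each explicit piece is \(O(\Lambda)\)-smooth, so it satisfies~\eqref{eq:interp} with a constant of
that order. Each wave satisfies~\eqref{eq:interp} with an absolute constant, except for the negative
term in Proposition~\ref{prop:wave}(d). For \(i\le K<j\), the wall that ends this wave has
\[
    D(j,i)=W(x_j)\ge c\Lambda\theta_j^2h_K^2\sigma_K^2\ge\frac c\eps\,\theta_j^2(1+h_K)^2\sigma_K^2 .
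\]
For small \(\eps\), half of this quantity cancels the negative term. Each wall is used for at most one
wave. At most four pieces act on any coordinate, so \(\norm{\bar g_i-\bar g_j}^2\) is at most four
times the sum of the corresponding squares of the pieces. Adding the inequalities
gives~\eqref{eq:interp} with \(M=O(\Lambda)\). In particular, the origin is a minimizer of the
interpolant. Each launch uses \(O(1/\eps)\) coordinates, and each short step brings at most two more
into a wave. The total is \(O(N/\eps)\).

\emph{Values of the waves and walls.}
All pieces have nonnegative values. For \(k\ge n\), put
\[
    \rho_k=\frac\delta{400}\exp\Big(\sum_{j=n}^{k-1}(b_j-C_1\delta^2)\Big).
\]
Over short, weakly damped steps of total duration at most \(2\), this quantity grows by a factor at
most \(1+O(\delta)\). Over any single step, it grows by a factor at most \(\exp(1)\).

We claim that every launch has \(\sigma_e\ge2\rho_e\) and every exposure has
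\(\zeta\ge\eps^2\rho_K/16\). For the first event, this follows from Proposition~\ref{prop:start}. If it
holds at a launch, then Proposition~\ref{prop:wave} gives \(\sigma_k\ge\rho_k\) throughout the wave, and
\(\zeta\ge\eps^2\sigma_K/16\) at its end. If it holds at an exposure, then
Proposition~\ref{prop:wall} gives \(\sigma_e\ge\rho_K/(48\eps)\ge2\rho_e\). This proves the claim.

We deduce that
\begin{equation}
\label{eq:rho}
    \bar\varphi_k\ge c\delta^2\quad(k\le n),\qquad\bar\varphi_k\ge c\rho_k^2\quad(k\ge n).
\end{equation}
Indeed, there are three kinds of indices.
\begin{itemize}
\item If \(k\) belongs to a wave and \(t_k\ge1\), that wave has value at least \(c\rho_k^2\).
\item If \(k\) follows an exposure at \(K\), and the next wave has not yet reached time \(1\), then
\(\theta_k\ge1/2\). The wall has value at least \(c\Lambda\zeta^2\ge c\rho_k^2\).
\item Otherwise, either \(k\le n\), or \(k\) is reached from \(n\) by short steps of total duration at
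most \(2\). Then \(y_k\ge1/2\), and the baseline is at least \(\delta^2/16\).
\end{itemize}
The constant \(\eps\) is now fixed, and the remaining constants may depend on it. If \(\hmu<16\mu\),
then \(2\mu\le\delta^2\le18\mu\), and~\eqref{eq:rho} gives~\eqref{eq:floor}.

\emph{The coordinate \(s\).}
Let \(\hmu\ge16\mu\). The returned derivative in \(s\) is \(2\mu s\), so
\[
    v^s_{k+1}=(1-b_k)v^s_k+b_k(1-2\mu/\hmu)s_{k+1}.
\]
With \(\underline s_k=\min\{s_k,v^s_k\}\), we get
\begin{equation}
\label{eq:slow}
    \underline s_{k+1}\ge\exp(-4\mu b_k/\hmu)\,\underline s_k,\qquad
    \bar\varphi_k\ge\tfrac\mu2\underline s_k^2 .
\end{equation}
We also have \(v^s_k\ge\prod_{j<k}(1-b_j)\ge v^y_k\). Hence \(s_k\ge y_k\ge0.9\) for \(k\le n\), and
therefore \(\underline s_k\ge1/2\) for \(k\le n\). Now let \(k>n\). If
\(\sum_{j=n}^{k-1}b_j\ge C_1\delta^2N\), then~\eqref{eq:rho} gives
\(\bar\varphi_k\ge c\delta^2\ge c\mu\). If not,~\eqref{eq:slow} and \(\delta^2\le9\hmu/8\) give
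\(\underline s_k\ge\frac12\exp(-5C_1\mu N)\). In both cases~\eqref{eq:floor} holds.

It remains to treat \(\delta>\eps^3\). Then \(\hmu\ge0.9\eps^6\ge16\mu\). We use the single piece
\(\mu s^2/2\), and~\eqref{eq:floor} follows from~\eqref{eq:slow} and \(b_k\le1\).
\end{proof}

\begin{theorem}[Strongly convex lower bound]
\label{thm:strong}
There are absolute constants \(c,C,\kappa_0>0\) with the following property. Let \(N\ge1\),
\(d\ge CN\), \(R>0\) and \(\kappa=L/\mu\ge\kappa_0\), and let \(r\) be the indicator of \(\R^d_+\). For
every tuning satisfying Assumption~\ref{ass:tuning}, there are two \(L\)-smooth, \(\mu\)-strongly
convex functions \(f_+\) and \(f_-\) such that:
\begin{enumerate}
\item[(a)] Prox-NAG-GS has the same iterates and receives the same values and gradients on both, up
to index \(N\);
\item[(b)] the minimizers \(x^\star_\pm\) of \(f_\pm+r\) satisfy \(\nabla f_\pm(x^\star_\pm)=0\),
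\(\norm{x_0-x^\star_\pm}\le R\) and
\[
    \norm{x^\star_+-x^\star_-}\ge2cR\exp(-CN/\kappa).
\]
\end{enumerate}
Consequently, for one of the two problems,
\[
    \norm{\widehat x-x^\star}\ge cR\exp(-CN/\kappa),\qquad
    F(\widehat x)-F^\star\ge\tfrac12c^2\mu R^2\exp(-2CN/\kappa).
\]
\end{theorem}

\begin{proof}
Multiplying \(f\), \(\hmu\) and \(\gamma_0\) by the same number does not change~\eqref{eq:alg}, and the
orthant is invariant under dilations. So we may take \(R=2\) and \(L=L_0:=4M+1\). Set
\(\kappa_0=20L_0/\eps^6\), so that Proposition~\ref{prop:floor} applies. Write the right-hand side
of~\eqref{eq:floor} as \(4\mu\varsigma^2\), where we may assume \(0<\varsigma\le1\).

We now restore the coordinate \(w\). For each sign, consider the triples
\[
    \big((x_k,1),(\bar g_k,0),\bar\varphi_k\big)\quad(0\le k\le N),\qquad
    \big((0,1\pm\varsigma),(0,\mp\mu\varsigma),\mu\varsigma^2\big),
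\]
and index the last one by \(\pm\). By Proposition~\ref{prop:floor},
\begin{align*}
    D(k,\pm)&=\bar\varphi_k-2\mu\varsigma^2\ge\tfrac14\bar\varphi_k+\mu\varsigma^2
    \ge\frac{\norm{\bar g_k}^2}{8M}+\mu\varsigma^2,\\
    D(\pm,k)&=D(\star,k)+\mu\varsigma^2\ge\frac{\norm{\bar g_k}^2}{2M}+\mu\varsigma^2 .
\end{align*}
Since \(\mu\le1\), both are at least \((\norm{\bar g_k}^2+\mu^2\varsigma^2)/(8M)\).
Lemma~\ref{lem:interp} gives a convex \(4M\)-smooth interpolant \(\varphi_\pm\). Define
\[
    f_\pm(x,w)=\frac\mu2\big(\norm x^2+(w-1)^2\big)+\varphi_\pm(x,w),
\]
plus the additive constant used by the oracle. These functions are \(\mu\)-strongly convex and
\(L_0\)-smooth, and they reproduce all the answers. The tuning is deterministic, so (a) follows by
induction on \(k\).

The gradient of \(f_\pm\) vanishes at the feasible point \(x^\star_\pm=(0,1\pm\varsigma)\). Its squared
distance to the initial point is \(2+\varsigma^2\le R^2\). The two minimizers are at distance
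\(2\varsigma\), and \(\mu N=L_0N/\kappa\). This proves (b). The output is the same for both problems,
so it is at distance at least \(\varsigma\) from one minimizer. Strong convexity gives the bound on
the objective gap.
\end{proof}

\begin{remark}[Tightness of the linear rate]
Take \(\gamma_0=\hmu=L\) and \(a_k=1/2\). Theorem~1 of~\cite{WEL} and its proof, with weight \(L/2\) on
\(\norm{x_k-x^\star}^2\), give
\[
    \norm{v_N-x^\star}^2\le\tfrac32R^2\big(1-\tfrac1{2\kappa}\big)^{N-1}.
\]
For \(\kappa\ge\kappa_0\) and small \(\mathrm{tol}\), the best deterministic tuning thus needs
\(\Theta(\kappa\log(1/\mathrm{tol}))\) iterations to guarantee distance \(\mathrm{tol}\cdot R\) in all
dimensions. The conservative regime of~\cite{WEL} already attains this order.
\end{remark}

\subsection{Convex case and the \texorpdfstring{\(\ell_1\)}{l1} penalty}

\begin{theorem}[Convex lower bound]
\label{thm:convex}
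There are absolute constants \(c,C>0\) with the following property. Let \(N\ge1\), \(d\ge CN\) and
\(L,R>0\), and let \(r\) be the indicator of \(\R^d_+\). For every tuning satisfying
Assumption~\ref{ass:tuning}, there is a convex \(L\)-smooth function \(f\) such that
\(\norm{x_0-x^\star}\le R\), \(F(x_0)-F^\star\le LR^2/2\), and
\[
    F(\widehat x)-F^\star\ge\frac{cLR^2}N .
\]
The same bound holds for every point in the affine hull of \(x_0,v_0,\dots,x_N,v_N\).
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:strong} with \(\kappa=\max\{N,\kappa_0\}\). The bound on \(F(x_0)-F^\star\) holds
because \(x_0\) is feasible and \(\nabla f(x^\star)=0\). In the normalization of the previous proof,
every point of the affine hull has \(w=1\), so it is at distance at least \(\varsigma\) from both
minimizers.
\end{proof}

\begin{remark}[Tightness of the sublinear rate]
With \(\gamma_0=\hmu=L\) and \(a_k=1/2\), the descent inequality in Theorem~2 of~\cite{WEL} gives
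\(\sum_{k=1}^N(F(v_k)-F^\star)\le\frac32LR^2\). The optimal worst-case gap over deterministic tunings
and outputs is therefore \(\Theta(LR^2/N)\). It is attained by the average of \(v_1,\dots,v_N\).
\end{remark}

\begin{proposition}[\(\ell_1\) penalty]
\label{prop:l1}
If \(\hmu\), \(\gamma_0\) and \(a_0,\dots,a_{N-1}\) are fixed in advance, then the lower bounds on the
distance and on the objective gap in Theorems~\ref{thm:strong} and~\ref{thm:convex} also hold with
\(r=\lambda\norm{\cdot}_1\), for some \(\lambda>0\) that depends on these parameters.
\end{proposition}

\begin{proof}
Replace \(f_\pm\) by \(f_\pm-\lambda\ip{\mathbf 1}{\cdot}\). The new objective equals \(f_\pm\) on the
orthant and is larger outside it, so the minimizers are unchanged. Soft-thresholding of
\(u+\tau_k\lambda\) at level \(\tau_k\lambda\) returns \([u]_+\) whenever \(u\ge-2\tau_k\lambda\). The
original run projects only finitely many numbers \(u\). For large \(\lambda\), the iterates are
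therefore unchanged, and the two problems still give the same answers.
\end{proof}

\begin{remark}[Role of restarts]
The exclusion of restarts cannot be dropped. If the method is restarted from \(v_1\) after every
iteration, it becomes the proximal-gradient method with arbitrary steps in \((0,1/\hmu)\). For small
\(\hmu\) and \(N=2^m-1\), it can then use the silver schedule, whose gap is
\(O(LR^2N^{-\log_2(1+\sqrt2)})\)~\cite[Theorem~1]{BA}. So discarding the momentum at every iteration
allows a polynomially better worst-case rate than any tuning in Assumption~\ref{ass:tuning}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case complexity of Prox-NAG-GS over all deterministic tunings without
restarts or additional oracle calls. In high dimension, the best objective gap is
\(\Theta(LR^2/N)\) in the convex case. In the strongly convex case with large \(\kappa\), the best
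iteration count is \(\Theta(\kappa\log(1/\mathrm{tol}))\). The condition \(\hmu\ge L\)
of~\cite{WEL} therefore costs only constant factors in the worst case. Smaller curvature
parameters, dynamic damping, adaptive steps and averaging do not change these orders.

Some cases are not covered. Our instances depend on the horizon, have dimension proportional to it,
and are not quadratic, so they do not conflict with the good behavior observed on Elastic Net and
Group Lasso problems. We did not try to optimize the constants. The proof uses the proximal step to
stop the coordinates left behind by the wave, and it does not give the same bounds for \(r=0\).
Finally, the oracle must know each step before it answers, so the argument does not apply to random
steps or to line searches with trial evaluations.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Acceleration by stepsize hedging: Silver
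Stepsize Schedule for smooth convex optimization}, Math. Program. (2024).

\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for
linear inverse problems}, SIAM J. Imaging Sci. 2 (2009), pp.~183--202.

\bibitem{BA} J.~Bok and J.~M. Altschuler, \emph{Accelerating proximal gradient descent via silver
stepsizes}, Conference on Learning Theory, 2025; arXiv:2412.05497.

\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut, \emph{Provable non-accelerations of the
heavy-ball method}, arXiv:2307.11291, 2023.

\bibitem{HZ} C.~He and S.~Zhang, \emph{Heavy-ball method under randomized schedules},
arXiv:2609.09743, 2026.

\bibitem{Her} M.~Hernanz, \emph{The optimal rate constant of heavy-ball momentum on smooth strongly
convex functions}, arXiv:2611.12310, 2026.

\bibitem{JCY} M.~Jung, H.~Cho and C.~Yun, \emph{Stronger lower bounds for (non-)anytime acceleration
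of gradient descent}, arXiv:2609.04032, 2026.

\bibitem{NAGGS} V.~Leplat, D.~Merkulov, A.~Katrutsa, D.~Bershatsky, O.~Tsymboi and I.~Oseledets,
\emph{NAG-GS: A semi-implicit stochastic optimizer with large-step stability}, arXiv:2209.14937.

\bibitem{LC} H.~Luo and L.~Chen, \emph{From differential equation solvers to accelerated first-order
methods for convex optimization}, Math. Program. 195 (2022), pp.~735--781.

\bibitem{MC} J.~Ma and Y.~Chen, \emph{A lower bound for stepsize-based acceleration of gradient
descent}, arXiv:2608.10418, 2026.

\bibitem{MZ} J.~Ma and J.~Zhang, \emph{A lower bound for the heavy-ball method on smooth convex
functions}, arXiv:2609.08656, 2026.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in
Optimization}, Wiley, 1983.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, \emph{Exact (non-)accelerations of heavy-ball
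discretizations}, arXiv:2611.13584, 2026.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur, \emph{Smooth strongly convex
interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017),
pp.~307--345.

\bibitem{WEL} S.~G. Wiykiynyuy, K.~A. Ekuri and V.~Leplat, \emph{Prox-NAG-GS: A semi-implicit
proximal method for composite optimization}, arXiv:2605.26260, 2026.

\end{thebibliography}

\end{document}
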